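# NONPARAMETRIC BINARY REGRESSION WHEN THE PRIOR CHOOSES THE COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary response depends, through an unknown function $f$, on an infinite sequence of fair-coin covariates. Diaconis and Freedman put a prior on $f$ by choosing $k$ and giving independent uniform success probabilities to the cells formed by the first $k$ covariates. Their posterior can be inconsistent only at $f\equiv1/2$. We ask what happens when the prior also chooses *which* covariates to use, including covariate $j$ independently with probability $v_j$, where $\sum v_j<\infty$ and $\log(1/v_j)=O(2^j)$. Let $G$ be the geometric mean of $\min(f,1-f)$. If $G<1/4$, or $f$ depends on finitely many covariates, the posterior is $L_2$-consistent in probability for all such $v$. If $G>1/4$ and $f$ depends on infinitely many, it is inconsistent for some $v$. With $v_j$ of order $1/(j\log^2j)$, and the covariates read as binary digits, a single prior fails at every nonconstant absolutely continuous $f$ with $G>1/4$. The posterior then adopts spurious covariates, and an explicit maximization gives their number and the limiting error, up to ties. Consistency holds at every $f$ if and only if $\sum v_j^\alpha<\infty$ for some $\alpha<1$.

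## 1. Introduction

We consider the binary regression model of Diaconis and Freedman [6]. Subject $i$ has a response $\eta_i\in\{0,1\}$ and covariates $\xi(i)=(\xi_1(i),\xi_2(i),\ldots)$. Throughout, we assume:

(1.1) The pairs $(\eta_i,\xi(i))$ are iid, $\xi(i)$ is a sequence of fair coin tosses, and $P_f\{\eta_i=1\mid\xi(i)\}=f(\xi(i))$.

Here $f$ belongs to $\Theta$, the set of measurable functions from $\{0,1\}^\infty$ to $[0,1]$. Integrals of such functions, and the $L_2$-norm $\|\cdot\|$, refer to coin-tossing measure. Binary expansion lets us regard them as functions on $[0,1]$.

The Bayesian of [6] knows the order in which the covariates enter the model, and is uncertain only about where to stop. For that Bayesian there is at most one exceptional $f$, the prior mean. What becomes of the exceptional point if the order is not known? It turns out that the prior mean is then harmless, while a large family of other functions can be exceptional. The boundary of that family can be computed.

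The priors are as follows. Fix a continuous density $\gamma$ on $[0,1]$ with $0<b\le\gamma\le B$, and let $g$ be its mean. The main example is $\gamma\equiv1$. A finite set $S$ of covariates divides sequence space into $2^{|S|}$ *cells*. Let $\pi_S$ be the law of a function $h$ which is constant on each cell, with independent values drawn from $\gamma$. Covariate $j$ is put into $S$ with probability $v_j$, independently of the others. We always assume

$$0<v_j<1,\qquad \sum_j v_j<\infty,\qquad \log(1/v_j)=O(2^j). \tag{1.2}$$

The last condition only excludes extremely small weights. The prior is

$$\pi=\sum_S w_S\pi_S,\qquad w_S=\prod_{j\in S}v_j\prod_{j\notin S}(1-v_j). \tag{1.3}$$

Write $S(h)$ for the set of covariates on which $h$ depends, so $S(h)=S$ almost surely under $\pi_S$.

The prior chance of using $k$ or more covariates is at most $(\sum v_j)^k/k!$. If $\pi$ is conditioned on $S$ being an initial segment $[k]=\{1,\ldots,k\}$, $k\ge0$, the result is therefore a prior of [6] which is consistent at every $f$, by Theorems (1.5) and (1.6a) there.

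Let $\Pi_n$ be the posterior given $n$ subjects. We call $\pi$ *consistent at $f$* if $\Pi_n\{\|h-f\|>\varepsilon\}\to0$ almost surely $[P_f]$ for each $\varepsilon>0$. *Consistency in probability* is defined in the same way.

The results depend on one functional. For $t=0,1,\ldots$, let $\gamma_t$ be the density of the average $\bar\theta$ of $2^t$ independent draws $\theta_1,\theta_2,\ldots$ from $\gamma$. Put

$$I_t(f)=\int\log\frac{\gamma_t(f)}{\gamma(f)},\qquad I(f)=\sup_{t\ge1}I_t(f). \tag{1.4}$$

The value $-\infty$ is allowed. Unless $f\equiv g$, the supremum is attained; see (2.4a). We also put

$$\sigma_t^2(p)=\mathrm E\{(\theta_1-p)^2\mid\bar\theta=p\},\qquad \Delta_t(f)=\int\sigma_t^2(f).$$

Call $f$ *finitary* if it depends on only finitely many covariates, up to a null set. The *influence* $D_j$ of covariate $j$ is the squared distance between $f$ and its conditional expectation given all the other covariates. Call $f$ *regular* if there are $0<a_1\le a_2<1$ with $a_1^j\le D_j\le a_2^j$ for all large $j$. Every nonconstant absolutely continuous function on $[0,1]$ is regular; see (3.5).

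Finally, let

$$V_n=\sum\{v_j:\ v_j\le8^{-n}\}. \tag{1.5}$$

Call $v$ *heavy-tailed* if $V_n\ge n^{-a}$ for some $a$ and all large $n$. An example is $v_j=1/[(j+2)\log^2(j+2)]$.

**(1.6) THEOREM.** (a) *If $f$ is finitary or $I(f)<0$, then $\pi$ is consistent in probability at $f$, for every $v$ satisfying (1.2). If $f$ is regular and $I(f)<0$, the convergence is almost sure.*

(b) *If $f$ is not finitary and $I(f)>0$, there are a decreasing $v$ satisfying (1.2) and an $\varepsilon>0$ such that $\Pi_n\{\|h-f\|\le\varepsilon\}\to0$ in probability.*

**(1.7) THEOREM.** *Suppose $v$ satisfies (1.2) and is heavy-tailed, $f$ is regular, and $I(f)>0$. Fix $\varepsilon>0$, and let $t$ be the number of elements of $S(h)$ that exceed $n$. Then almost surely*

$$\Pi_n\big\{I_t(f)=I(f)\ \text{ and }\ \big|\|h-f\|^2-\Delta_t(f)\big|<\varepsilon\big\}\to1 .$$

*Only finitely many $t$ satisfy $I_t(f)=I(f)$, and each has $t\ge1$ and $\Delta_t(f)>0$. In particular, $\pi$ is inconsistent at $f$.*

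**(1.8) THEOREM.** *Suppose (1.2). If $\sum v_j^\alpha<\infty$ for some $\alpha<1$, then $\pi$ is consistent at every $f$. Otherwise, there is an $f$ at which $\pi$ is not even consistent in probability.*

For uniform $\gamma$ the criterion is simple. Let $G(f)=\exp\int\log\min(f,1-f)$.

**(1.9) PROPOSITION.** *Suppose $\gamma\equiv1$. Then $I(f)$ has the same sign as $G(f)-1/4$. If $0<G(f)<8/27$, the only maximizer in (1.4) is $t=1$, and $\Delta_1(f)=\frac13\int\min(f,1-f)^2$.*

For example, let $\gamma$ be uniform, $v$ heavy-tailed, and $f(x)=\frac12+a(x-\frac12)$ with $0\le a\le1$. Let $a^*\approx0.87$ solve $(1-a)^{(1-a)/a}=2/e$. The prior is consistent in probability at $a=0$, inconsistent for $0<a<a^*$, and consistent for $a^*<a\le1$. Just below $a^*$, the posterior becomes certain that exactly one covariate beyond the $n$th has a substantial effect. In truth, all those covariates together have an exponentially small effect. As $a\downarrow0$, the number of spurious covariates tends to infinity, because $I_t(f)\to\log\gamma_t(1/2)$, which is unbounded in $t$.

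Here is the idea. Take a model with $m$ cells and add $t$ irrelevant covariates. A typical such enlargement is heavily penalized. But the *average* over very many enlargements acts like the original model with $\gamma$ replaced by the more concentrated $\gamma_t$. This multiplies the predictive probability by about $\exp\{mI_t(f)\}$, at a prior cost of about $V_n^t$. If $f$ is not finitary, the data force $m$ to grow, and the gain can exceed the cost. In effect, the posterior uses irrelevant covariates to shrink the cell probabilities toward $g$.

Two matters are not settled here: the boundary case $I(f)=0$ for non-finitary $f$, and almost sure convergence in (1.6a) without regularity.

The closest earlier results are those of Diaconis and Freedman [5], [6], and of Coram and Lalley [4] for step functions with random jump points. In all of them, consistency holds except possibly at the prior mean, with no condition on the tail of the prior. Bariletto and Walker [2] likewise remove tail conditions for certain Gaussian mixtures. That a mixture of wrong functions can imitate the truth is the idea behind the counterexamples of [5], [6] and of Barron, Schervish and Wasserman [3], and we use it too. Each of those examples targets a single truth.

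Bariletto and Walker [1] argue that inconsistency under Kullback–Leibler support requires a prior tailored to the truth, and ask whether the exceptional set must be small, for instance topologically. Our priors have every $f$ in their Kullback–Leibler support, and $L_2$-consistency is the same here as Hellinger consistency. Yet for uniform $\gamma$ and heavy-tailed $v$, the exceptional set contains all nonconstant $C^1$ functions with values in $(1/4,3/4)$. This is an open subset of $C^1[0,1]$. The topology matters, since $\{G<1/4\}$ is open and dense in $\Theta$ for the $L_2$-metric.

Large exceptional sets were known for other reasons: without Kullback–Leibler support in Freedman [8], and with improper priors in [7]. Grünwald and Langford [9] used infinitely many random features and slowly decreasing weights to make a *misspecified* Bayes classifier fail; see [16] for recent work in that direction. Positive results on Bayesian selection among many covariates will be found in Jiang [11].

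Section 2 gives the posterior and the averaging identity behind (1.4). Section 3 collects estimates. Theorem (1.6a) is proved in Section 4, Theorems (1.6b) and (1.7) in Section 5, and Theorem (1.8) in Section 6.

Several tools are borrowed. Lemma (3.2) is a quantitative form of the argument of Schwartz [13]. The sufficiency half of (1.8) uses the power-summability method of Walker [15]. The construction (3.6) is an energy-increment argument of the kind introduced by Szemerédi [14]. For influences and Walsh expansions, see [12].

## 2. The posterior and its averages

The likelihood of $h$ is

$$L(h)=\prod_{i\le n}h(\xi(i))^{\eta_i}\,[1-h(\xi(i))]^{1-\eta_i}.$$

For $F\subset\Theta$ put $Z(F)=\int_FL\,d\pi$, and let $Z=Z(\Theta)$. Let $\varrho_S=\int L\,d\pi_S$, and let $\tilde\pi_S$ be the posterior computed from $\pi_S$. Then

$$\Pi_n(F)=Z(F)/Z,\qquad Z(F)=\sum_Sw_S\,\varrho_S\,\tilde\pi_S(F). \tag{2.1}$$

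With $u_j=v_j/(1-v_j)$ and $u^T=\prod_{j\in T}u_j$, we have $w_{S\cup T}=w_Su^T$ for disjoint $S$ and $T$. Also $\sum u_j<\infty$.

Suppose cell $s$ of $S$ contains $N_s$ subjects, of whom $X_s$ have response 1. Let $\theta_s$ be the value of $h$ on $s$. Bayes' rule gives:

(2.2) Under $\tilde\pi_S$ the $\theta_s$ are independent, and the density of $\theta_s$ is at most $B/b$ times the beta$(X_s+1,N_s-X_s+1)$ density.

Write $h_S$ for the conditional expectation of $h$ given the covariates in $S$, and $h_k=h_{[k]}$. Whenever sets $S$ and $T$ are under discussion,

$$m=2^{|S|},\qquad t=|T|,\qquad M=2^t.$$

We often use Hoeffding's inequality [10]: an average of $m$ independent variables, each confined to an interval of length 1, exceeds its mean by $\varepsilon$ with probability at most $\exp(-2m\varepsilon^2)$.

**(2.3) LEMMA.** *Let $S$ and $T$ be disjoint, and let $h$ have law $\pi_{S\cup T}$.*

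(a) *The law of $h_S$ has density $e^{mI_t}$ relative to $\pi_S$. Hence*

$$\int_{\{h_S\in F\}}L(h_S)\,\pi_{S\cup T}(dh)=\varrho_S\int_Fe^{mI_t}\,d\tilde\pi_S .$$

(b) *Given $h_S$, the chance that $\big|\|h-h_S\|^2-\Delta_t(h_S)\big|\ge\varepsilon$ is at most $2\exp(-2m\varepsilon^2)$.*

*Proof.* The $m$ values of $h_S$ are independent with density $\gamma_t$, which proves (a). Next, $\|h-h_S\|^2$ is the average of the $m$ variances of $h$ within the cells of $S$. Given $h_S$, these are independent, lie in $[0,1]$, and have means $\sigma_t^2(h_S(s))$. Hoeffding's inequality proves (b). ∎

Call $(\xi_j(1),\ldots,\xi_j(n))$ *column $j$*. Suppose $h$ depends only on $S\cup T$. Hold the responses and the columns in $S$ fixed, and average $L(h)$ over all possible values of the columns in $T$. The result is $L(h_S)$. This is how (2.3) will arise.

Let $\ell(p)=-\log\min(p,1-p)$, a convex function with $\ell\ge\log2$.

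**(2.4) LEMMA.** (a) *For all $t\ge0$ and $h\in\Theta$,* $\ I_t(h)\le\log(3BM/b)-M\|h-g\|^2$.

(b) *For fixed $t\ge1$, the function $\log(\gamma_t/\gamma)+(M-1)\ell$ is bounded on $(0,1)$.*

(c) *On $\Theta$, $I_t$ is upper semicontinuous and $\Delta_t$ is continuous. If $t\ge1$ and $I_t(f)>-\infty$, then $\Delta_t(f)>0$.*

*Proof.* Since $I_0=\Delta_0=0$, we may take $t\ge1$.

Claim (a). Let $Y$ be the sum of $M-1$ draws from $\gamma$, and let $x=M|p-g|$. By Hoeffding's inequality and $[(x-1)^+]^2\ge x^2/2-1$,

$$\gamma_t(p)\le MB\,P\{Mp-1\le Y\le Mp\}\le MB\,e^{-2[(x-1)^+]^2/M}\le3MB\,e^{-M(p-g)^2}.$$

Claim (b). The density $\gamma_t$ lies between $b^M$ and $B^M$ times its counterpart for uniform draws. That counterpart is continuous, positive on $(0,1)$, symmetric about $1/2$, and equal to $M^Mp^{M-1}/(M-1)!$ for $p\le1/M$.

Claim (c). The function $\gamma_t/\gamma$ is continuous on $[0,1]$, so Fatou's lemma gives the semicontinuity. On $(0,1)$, $\sigma_t^2$ is a ratio of positive continuous convolutions. It tends to 0 at the endpoints, because $|\theta_1-\bar\theta|\le M\min(\bar\theta,1-\bar\theta)$. So $\Delta_t$ is continuous. If $I_t(f)>-\infty$, then $0<f<1$ a.e. by (b), and $\Delta_t(f)>0$. ∎

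*Proof of Proposition (1.9).* Here $\gamma_1(p)=4\min(p,1-p)$, so $I_1=\log4G$. The density of a sum of $M$ uniform variables at $x$ is at most $x^{M-1}/(M-1)!$. By symmetry,

$$\gamma_t\le c_M\gamma_1^{M-1},\qquad c_M=\frac{M^M}{4^{M-1}(M-1)!}.$$

Now $c_2=1$, and $c_{M+1}/c_M=\frac14(1+1/M)^{M+1}\le27/32$ for all integers $M\ge2$. If $G=0$, every $I_t$ with $t\ge1$ is $-\infty$. Otherwise

$$I_t\le I_1+(M-2)\log(27G/8).$$

So $t=1$ is the only maximizer when $0<G<8/27$, while $I\ge I_1>0$ when $G\ge8/27$. Finally, for $t=1$, the law of $\theta_1$ given $\bar\theta=p$ is uniform on an interval with center $p$ and radius $\min(p,1-p)$. ∎

## 3. Preliminary estimates

"Eventually" will mean almost surely $[P_f]$ for all sufficiently large $n$. Let

$$R_n=\min_{k\ge0}\Big\{\log\frac1{w_{[k]}}+2^k\log\frac{1+n/2^k}{b}+8n\|f-f_k\|\Big\}. \tag{3.1}$$

Since $f_k\to f$, we have $R_n=o(n)$. By (1.2), the first term in the braces is $O(2^k)$.

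**(3.2) LEMMA.** (a) $P_f\{Z\le L(f)e^{-R_n-y}\}\le e^{-y}$ *for all $y$.*

(b) $\mathrm E_f\Pi_n(F)\le2[\pi(F)e^{R_n}]^{1/2}$ *for nonrandom $F\subset\Theta$.*

(c) *If $|\phi|\le1$, $\tau>0$ and $R_n\le n\tau^2/32$, then*

$$\mathrm E_f\Pi_n\Big\{\Big|\int(h-f)\phi\Big|\ge\tau\Big\}\le5e^{-n\tau^2/32}.$$

*Proof.* Claim (a). Let $k$ attain the minimum, and put $d=\|f-f_k\|\le1/2$. Truncate $f_k$ to the interval $[d,1-d]$, and call the result $f^\circ$. If $d=0$, then $f^\circ=f$. Otherwise $\|f-f^\circ\|\le2d$ and $f^\circ(1-f^\circ)\ge d/2$, so

$$\mathrm E_f\frac{L(f)}{L(f^\circ)}=\Big(1+\int\frac{(f-f^\circ)^2}{f^\circ(1-f^\circ)}\Big)^n\le e^{8nd}.$$

For every $p\in[0,1]$,

$$\int_0^1\theta^X(1-\theta)^{N-X}d\theta=\Big[(N+1)\binom NX\Big]^{-1}\ge\frac{p^X(1-p)^{N-X}}{N+1}.$$

Also $\prod_s(N_s+1)\le(1+n/2^k)^{2^k}$. Thus $Z\ge w_{[k]}[b/(1+n/2^k)]^{2^k}L(f^\circ)$, and Markov's inequality proves (a).

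Claim (b). Since $\mathrm E_f\{L(h)/L(f)\}\le1$, part (a) gives the bound $e^{-y}+\pi(F)e^{R_n+y}$. Minimize over $y$.

Claim (c). Consider the event that $n^{-1}\sum\eta_i\phi(\xi(i))$ is within $\tau/2$ of $\int f\phi$. Its complement has $P_f$-probability at most $2e^{-n\tau^2/8}$. The event itself has $P_h$-probability at most $2e^{-n\tau^2/8}$ for each $h$ in question. So the expectation is at most

$$2e^{-n\tau^2/8}+e^{-y}+2e^{-n\tau^2/8+R_n+y}.$$

Take $y=n\tau^2/32$. ∎

If the expectations of a sequence of posterior probabilities are summable, the sequence tends to 0 almost surely. We use this without comment.

**(3.3) LEMMA.** *For every $f$ and $\delta>0$, $\ \Pi_n\{2^{|S(h)|}>\delta n\}\to0$ almost surely.*

*Proof.* Suppose $f\not\equiv g$. Let $\phi=f-g$ and $\tau=\|\phi\|^2/2$. By (3.2c), we may confine attention to $h$ with $\int(h-g)\phi>\tau$. Under $\pi_S$, this integral is an average of $m$ independent centered terms, so it exceeds $\tau$ with probability at most $e^{-2m\tau^2}$. The remaining set therefore has prior mass at most $e^{-2\delta\tau^2n}$, and (3.2b) applies.

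If $f\equiv g$, then $R_n=O(\log n)$. The prior mass of $\{2^{|S(h)|}>\delta n\}$ decreases faster than any power of $n$, by the factorial bound following (1.3). Again (3.2b) applies. ∎

The Walsh expansion of $f$ shows that $\|f-f_k\|^2\le\sum_{j>k}D_j$. So $f$ is finitary iff only finitely many $D_j$ are positive, and $\|f-f_k\|$ decreases geometrically when $f$ is regular.

**(3.4) LEMMA.** (a) *If $R_n\le nD_j^2/32$, then $\mathrm E_f\Pi_n\{j\notin S(h)\}\le5\exp(-nD_j^2/32)$.*

(b) *If $f$ is regular, there is a $c\in(0,1)$ such that $\Pi_n\{2^{|S(h)\cap[n]|}<n^c\}\to0$ almost surely.*

*Proof.* For (a), let $\phi$ be $f$ minus its conditional expectation given all covariates but the $j$th. Then $\int f\phi=D_j$, while $\int h\phi=0$ if $j\notin S(h)$. Use (3.2c).

For (b), take $2^k$ of order $\sqrt n$ in (3.1), to see that $R_n=O(n^{1-\beta})$ for some $\beta\in(0,1)$. There are $j_0$ and $c'>0$ such that $D_j^2\ge n^{-\beta/2}$ for $j_0\le j\le c'\log n$. Sum the bound in (a) over these $j$ and over large $n$. ∎

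**(3.5) LEMMA.** *A nonconstant absolutely continuous $f$ on $[0,1]$ is regular.*

*Proof.* Let $x^j$ be $x$ with digit $j$ changed, so $D_j=\frac14\int[f(x)-f(x^j)]^2dx$. The two points lie in the same dyadic interval of length $2^{1-j}$, which gives $D_j\le2^{-j}\int|f'|$. Since $|x-x^j|=2^{-j}$, Fatou's lemma gives $\liminf4^jD_j\ge\frac14\int(f')^2>0$. ∎

We now divide the covariates into a near zone and a far zone. The aim is that any small set of far covariates should look like noise, once the near ones are known. For general $f$ the division must be random.

**(3.6) DEFINITION.** Fix $n\ge2$, and start with $A=[n]$. Look for a set $T$ disjoint from $A$, with $2^{|T|}\le n$, such that

$$|f_{A\cup T}(\xi_A(i),y)-f_A(\xi_A(i))|>n^{-5}\quad\text{for some }i\le n\text{ and }y\in\{0,1\}^T.$$

Here $\xi_A(i)$ lists the covariates of subject $i$ in $A$. If there is such a $T$, adjoin the first one, in a fixed enumeration, to $A$ and repeat. Otherwise stop. The final set is the *near zone* $A_n$, and its complement is the *far zone*.

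Each decision uses only the columns already in $A$, and none uses the responses. Let $\mathscr A_n$ be the $\sigma$-field generated by $A_n$, the columns in $A_n$, and $\eta_1,\ldots,\eta_n$.

**(3.7) LEMMA.** *The procedure stops almost surely. There is an event $\Omega_n\in\mathscr A_n$, of probability at least $1-2/n^2$, on which:*

(a) $|A_n|\le n^{15}$;

(b) *if $S\subset A_n$, $T\cap A_n=\emptyset$, $2^{|T|}\le n$, and $h$ depends only on $S\cup T$, then*

$$\mathrm E_f\{L(h)\mid\mathscr A_n\}\le2L(h_S).$$

*If $f$ is regular, then $A_n=[n]$ eventually.*

*Proof.* At any stage, given the columns inspected so far, the others are independent and uniform. So $\sum_if_A(\xi_A(i))^2$ evolves as a submartingale with values in $[0,n]$. A step that adjoins $T$ increases it, in conditional expectation, by at least $2^{-|T|}n^{-10}\ge n^{-11}$. The expected number of steps is therefore at most $n^{12}$. Except with probability $n^{-2}$, there are at most $n^{14}$ steps, and (a) holds.

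Given $A_n$ and its columns, $\eta_i$ is 1 with probability $f_{A_n}(\xi(i))$. Except with probability $n^{-2}$, each observed response had conditional probability at least $n^{-3}$. Let $\Omega_n$ be the event that this is so and (a) holds.

An atom of $\mathscr A_n$ is specified by the responses and the values of a particular finite set of columns, since those values determine the course of the procedure. Given the atom, the subjects are independent. If $\eta_i=1$, then $\xi_T(i)=y$ with conditional probability

$$2^{-t}f_{A_n\cup T}(\xi_{A_n}(i),y)\big/f_{A_n}(\xi_{A_n}(i)).$$

On $\Omega_n$, this is at most $2^{-t}(1+n^{-2})$. The same bound holds if $\eta_i=0$. Since $(1+n^{-2})^n\le2$, the conditional law of the columns in $T$ is at most twice the uniform law. This proves (b).

Finally, $A_n\ne[n]$ requires the conditional variance of $f$ given $\xi_{[n]}(i)$ to be at least $n^{-11}$ for some $i$. The chance of that is at most $n^{12}\|f-f_n\|^2$, which is summable for regular $f$. ∎

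**The near zone.** For $S\subset A_n$, let $\nu=n/m$. Let $q_s$ be the average of $f(\xi(i))$ over the subjects in cell $s$. Call the cell *good* if

$$\nu/2\le N_s\le2\nu\quad\text{and}\quad|X_s/N_s-q_s|\le\nu^{-1/4},$$

and *bad* otherwise.

**(3.8) LEMMA.** *Eventually, every $S\subset A_n$ with $\nu\ge100$ has at most $3m\nu^{-1/4}$ bad cells.*

*Proof.* List the covariates in the order in which they enter $A_n$, breaking ties by index, and continue with the unused ones. Each entry is determined by the preceding columns. So the columns, in this order, are independent and uniform. By (3.7a), it suffices to consider sets of at most $\log_2n$ positions among the first $n^{15}$. There are $\exp O(\log^2n)$ such sets.

Fix one, and let $S$ consist of the covariates in those positions. The $N_s$ are multinomial with equal cell probabilities. Given all the covariates, the $X_s$ are independent, and $X_s$ is a sum of $N_s$ independent indicators with total mean $N_sq_s$.

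Specify $r=\lceil m\nu^{-1/4}\rceil$ cells. Their total count is binomial with mean $r\nu$. By the Chernoff bounds, the chance that all have $N_s<\nu/2$ is at most $e^{-r\nu/8}$, and the chance that all have $N_s>2\nu$ is at most $e^{-r\nu/3}$. By Hoeffding's inequality, the chance that all are bad with $\nu/2\le N_s\le2\nu$ is at most $(2e^{-\sqrt\nu})^r$.

Each of the three bounds is at most $e^{-r\sqrt\nu/2}$. So the chance that some $r$ cells are bad in the same way is at most

$$3\cdot2^m\exp(-m\nu^{1/4}/2)\le3\exp(-m\nu^{1/4}/4)\le3\exp(-n^{1/4}/4).$$

Sum over the sets of positions and over $n$. ∎

Let $J_k=\{j\le k:D_j>0\}$, so $f_k$ depends only on $J_k$. For $0<\delta\le1/100$, let

$$\mathscr S_n=\{S:\ J_k\subset S\subset A_n,\ 2^{|S|}\le\delta n\}.$$

This class shrinks as $k$ increases or $\delta$ decreases. Finitely many conclusions of the next lemma can therefore be had with the same $k$ and $\delta$.

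**(3.9) LEMMA.** (a) *Fix $\varepsilon>0$ and $K<\infty$. There are $k$ and $\delta$ such that eventually, for all $S\in\mathscr S_n$,*

$$\tilde\pi_S\{\|h-f\|>\varepsilon\}\le e^{-Km}.$$

(b) *Fix $t\ge1$ and a real $c<I_t(f)$. There are $k$ and $\delta$ such that eventually, for all $S\in\mathscr S_n$,*

$$\int e^{mI_t}\,d\tilde\pi_S\ge e^{cm}.$$

*Proof.* For any integrable $\psi\ge0$ on sequence space, and all $S$ at once,

$$\frac1m\sum_{s\text{ good}}\frac1{N_s}\sum_{i\in s}\psi(\xi(i))\le\frac2n\sum_{i\le n}\psi(\xi(i))\to2\int\psi\quad\text{almost surely}. \tag{3.10}$$

Let $\hat p_s=(X_s+1)/(N_s+2)$ be the mean of the beta law in (2.2).

Claim (a). In a good cell, $|\hat p_s-X_s/N_s|$ and the beta variance are both at most $2/\nu$. So the $\tilde\pi_S$-expectation of $(\theta_s-q_s)^2$ is at most $C\sqrt\delta$, with $C$ depending only on $B/b$.

Fix $\beta>0$. For small $\delta$, the $\tilde\pi_S$-probability that $|\theta_s-q_s|>\beta$ in $\beta m$ or more good cells is at most

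$$2^m(C\sqrt\delta/\beta^2)^{\beta m}\le e^{-Km}.$$

Outside this event, (3.8) gives

$$\int|h-f_k|\le3\delta^{1/4}+2\beta+\frac1m\sum_{s\text{ good}}|q_s-f_k(s)|.$$

Here we used that $f_k$ is constant on each cell. Apply (3.10) with $\psi=|f-f_k|$ to get

$$\|h-f\|^2\le\int|h-f|\le3\delta^{1/4}+2\beta+3\int|f-f_k|+o(1).$$

Choose $\beta$ small, $k$ large, and then $\delta$ small.

Claim (b). By Jensen's inequality, it is enough to show $\int I_t\,d\tilde\pi_S\ge c$. The difficulty is that $\log\gamma_t$ is unbounded below. By (2.4b), $\int\ell(f)<\infty$, and $\log(\gamma_t/\gamma)\ge-C\ell$ for some $C>0$. For $y>0$, let $\zeta_y=\max\{\log(\gamma_t/\gamma),-2Cy\}$. This is continuous on $[0,1]$, and

$$\log(\gamma_t/\gamma)\ge\zeta_y-C(\ell-2y)^+.$$

For any fixed $y$, part (a) makes the $\tilde\pi_S$-expectation of $\int\zeta_y(h)$ as close as we please to $\int\zeta_y(f)\ge I_t(f)$. It remains to show that the $\tilde\pi_S$-expectation of $m^{-1}\sum_s(\ell(\theta_s)-2y)^+$ is uniformly small, when $y$ is large and $\delta$ is small. By (2.2), we may take the $\theta_s$ to be beta variables.

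Such a $\theta_s$ is the $(X_s+1)$st smallest of $N_s+1$ uniform variables. Markov's inequality, applied to the number of these below $z\hat p_s$, gives $P\{\theta_s\le z\hat p_s\}\le z$. The same holds for $1-\theta_s$ and $1-\hat p_s$. Hence $P\{\ell(\theta_s)-\ell(\hat p_s)>x\}\le2e^{-x}$, and

$$\mathrm E(\ell(\theta_s)-2y)^+\le2e^{-y}+(\ell(\hat p_s)-y)^+.$$

Consider a good cell. If $q_s\ge2\nu^{-1/4}$, then $\hat p_s\ge q_s/2$. If not, $\hat p_s\ge1/(4\nu)\ge q_s^4/64$. The same reasoning applies to $1-\hat p_s$, so

$$\ell(\hat p_s)\le4\ell(q_s)+\log64\le10\,\ell(q_s).$$

By convexity and (3.10),

$$\frac1m\sum_{s\text{ good}}(\ell(\hat p_s)-y)^+\le2\int(10\,\ell(f)-y)^++o(1),$$

and the integral is small for large $y$.

In a bad cell, $\ell(\hat p_s)\le\log(N_s+2)\le\log(\nu^2+2)+N_s/\nu^2$. By (3.8),

$$\frac1m\sum_{s\text{ bad}}\ell(\hat p_s)\le3\nu^{-1/4}\log(\nu^2+2)+1/\nu .$$

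This is small for small $\delta$, because $\nu\ge1/\delta$. ∎

**The far zone.** Lemma (3.7b) bounds the contribution of the far covariates from above. The next lemma gives the matching lower bound.

**(3.11) LEMMA.** *Fix $t\ge1$. Let $n$ run through a sequence along which $\log(1/V_n)=o(n)$. Eventually, for all $S\subset A_n$,*

$$\sum_{T\cap A_n=\emptyset,\ |T|=t}w_{S\cup T}\,\varrho_{S\cup T}\ \ge\ \frac{(V_n/4)^t}{t!}\,w_S\,\varrho_S\int e^{mI_t}\,d\tilde\pi_S .$$

*Proof.* For $y\in\{0,1\}^n$, let $V(y)$ be the sum of $v_j$ over the $j$ such that $v_j\le8^{-n}$ and column $j$ equals $y$. Its mean is $2^{-n}V_n$, and its variance is at most $16^{-n}V_n$. By Chebyshev's inequality, the chance that $V(y)<2^{-n}V_n/2$ for some $y$ is at most $4\cdot2^{-n}/V_n$. This is summable along the sequence.

Deleting $A_n$ and $t$ further covariates reduces $V(y)$ by at most $(n^{15}+t)8^{-n}$ on $\Omega_n$. Eventually, then, every $y$ keeps weight at least $2^{-n}V_n/4$ after any such deletion.

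Now pick $t$ distinct far covariates one after another. The ordered $t$-tuples with any prescribed columns have total weight $\sum v_{j_1}\cdots v_{j_t}\ge2^{-nt}(V_n/4)^t$. Since $u_j\ge v_j$, the sum in the lemma is at least $w_S(V_n/4)^t/t!$ times the average of $\varrho_{S\cup T}$ over all values of the columns in $T$. That average is given by (2.3a). ∎

## 4. The proof of Theorem (1.6a)

**Finitary $f$.** Let $J=\{j:D_j>0\}$ and $m=2^{|J|}$. By (3.4a), only sets $J\cup T$ with $T$ disjoint from $J$ need be considered. The columns outside $J$ are independent of the responses and the columns in $J$. By (2.3a) and (2.4a), for all $n$,

$$\mathrm E_f\Pi_n\{S(h)=J\cup T\}\le u^T\,\mathrm E_f\{\varrho_{J\cup T}/\varrho_J\}\le u^T(3B2^{t}/b)^m .$$

The right side is summable in $T$, because $\prod_j(1+2^mu_j)<\infty$. For fixed $T$, the strong law and (2.2) show that $\tilde\pi_{J\cup T}\{\|h-f\|>\varepsilon\}\to0$ almost surely. Dominated convergence gives $\mathrm E_f\Pi_n\{\|h-f\|>\varepsilon\}\to0$.

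**A first-moment bound.** Suppose now that $f$ is not finitary. The following setup will also be used in Section 5.

Choose $k_0$ so that $\phi=f_{k_0}-g$ is not identically 0. Put $\tau=\|\phi\|^2/2$ and

$$W=\Big\{h:\int(h-g)\phi>\tau\Big\}.$$

Then $f\in W$, and $\Pi_n(W)\to1$ almost surely by (3.2c). On $W$ we have $\|h-g\|>\tau$. By (2.4a), there is a $t_0$ such that $I_t\le-1$ on $W$ for all $t\ge t_0$.

Split $S(h)$ into its near part $S=S(h)\cap A_n$ and its far part $T=S(h)\setminus A_n$. As before, $m=2^{|S|}$ and $t=|T|$. For $n\ge k_0$, we have $h\in W$ iff $h_S\in W$. Given $k$, $\delta$ and nonrandom numbers $m_n$, let

$$H_n=\{h\in W:\ J_k\subset S(h),\ 2^{|S(h)|}\le\delta n,\ m\ge m_n\}.$$

By (3.3) and (3.4a),

$$\Pi_n(\{m\ge m_n\}\setminus H_n)\to0\quad\text{almost surely}. \tag{4.1}$$

For a set $F\subset\Theta$ determined by $A_n$, define

$$Q_{S,T}(F)=\frac1{\varrho_S}\int_FL(h_S)\,\pi_{S\cup T}(dh).$$

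If $F\subset H_n$ and $n\ge k$, then (3.7b) gives, on $\Omega_n$,

$$\mathrm E_f\{Z(F)\mid\mathscr A_n\}\le2\sum_{S\in\mathscr S_n,\ m\ge m_n}\ \sum_{T\cap A_n=\emptyset}u^T\,w_S\,\varrho_S\,Q_{S,T}(F). \tag{4.2}$$

Given $\varepsilon'>0$, we can choose $k$ and $\delta$ so that eventually, for all $S\in\mathscr S_n$ and all far $T$,

$$Q_{S,T}\big(W\cap\{t\ge t_0\text{ or }\|h_S-f\|>\varepsilon'\}\big)\le e^{-m}. \tag{4.3}$$

For $t\ge t_0$, this follows from (2.3a) and the choice of $t_0$. For $t<t_0$, use (2.3a), (2.4a), and (3.9a) with $K=1+\log(3B2^{t_0}/b)$.

**(4.4) LEMMA.** *Let $Y_n\ge0$ be $\mathscr A_n$-measurable, and let $\varepsilon_n$ be constants. Suppose that eventually*

$$\mathrm E_f\{Z(F_n)\mid\mathscr A_n\}\le\varepsilon_nY_n\quad\text{and}\quad Y_n\le Z.$$

*Then $\Pi_n(F_n)\to0$ in probability if $\varepsilon_n\to0$, and almost surely if $\sum\varepsilon_n<\infty$.*

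*Proof.* The event that the first inequality holds is in $\mathscr A_n$. For $\beta>0$, the chance that it holds and $Z(F_n)>\beta Y_n$ is at most $\varepsilon_n/\beta$, by the conditional Markov inequality. This proves the first assertion, and the Borel–Cantelli lemma gives the second. ∎

**The case $I(f)<0$.** By (2.4c), there are $c\in(0,1)$ and $\varepsilon'>0$ such that $I_t(h)\le-c$ whenever $1\le t<t_0$ and $\|h-f\|\le\varepsilon'$. Fix $\varepsilon>0$ and $K>0$. Choose $k$ and $\delta$ to satisfy both (4.3) and (3.9a).

Let $F_n=H_n\cap\{t\ge1\}$. By (2.3a) and (4.3), eventually $Q_{S,T}(F_n)\le2e^{-cm}$ for all the terms in (4.2), and the terms with $T=\emptyset$ vanish. So (4.4) applies with

$$Y_n=\sum_{S\subset A_n}w_S\varrho_S,\qquad\varepsilon_n=4e^{-cm_n}\Big[\prod_{j>n}(1+u_j)-1\Big].$$

In general take $m_n=1$, so that $\varepsilon_n\to0$. For regular $f$, take $m_n$ to be the power of $n$ in (3.4b), so that $\sum\varepsilon_n<\infty$. By (4.1), the posterior mass of $H_n\cap\{t=0\}$ tends to 1, in probability in the first case and almost surely in the second.

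By (3.9a), the part of this set where $\|h-f\|>\varepsilon$ eventually has posterior mass at most $e^{-K}$. Since $K$ is arbitrary, the proof is complete. ∎

## 5. The proofs of Theorems (1.6b) and (1.7)

We keep the notation of Section 4. Call $t$ *optimal* if $I_t(f)=I(f)$. If $f$ is not finitary and $I(f)>0$, then $I(f)$ is finite and optimal values exist. They satisfy $1\le t<t_0$, and $\Delta_t(f)>0$ by (2.4c).

**(5.1) PROPOSITION.** *Suppose $f$ is not finitary and $I(f)>0$. Let $n$ run through a sequence along which $1\le m_n\le n$ and $\log(1/V_n)=o(m_n)$. Fix $\varepsilon>0$. Let $\Lambda_n$ be the set of $h$ for which $t=|S(h)\setminus A_n|$ is optimal and $\big|\|h-f\|^2-\Delta_t(f)\big|<\varepsilon$. Then*

$$\Pi_n(\{m\ge m_n\}\setminus\Lambda_n)\to0$$

*in probability. The convergence is almost sure if $m_n/\log n\to\infty$.*

*Proof.* Note that $m_n\to\infty$, because $V_n\to0$. Write $I=I(f)$, and fix an optimal $t^*$. Choose $\kappa>0$ so that $3\kappa\le2(\varepsilon/3)^2$, and so that $I_t(f)\le I-4\kappa$ for every non-optimal $t<t_0$, including $t=0$.

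By (2.4c), we can choose $\varepsilon'\in(0,\varepsilon/6)$ so that $\|h-f\|\le\varepsilon'$ and $t<t_0$ imply:

(i) $I_t(h)\le I+\kappa$;

(ii) $I_t(h)\le I-3\kappa$ if $t$ is not optimal;

(iii) $|\Delta_t(h)-\Delta_t(f)|\le\varepsilon/3$.

Choose $k$ and $\delta$ to satisfy (4.3), and also (3.9b) with $t=t^*$ and $c=I-\kappa$.

Let $F_n=H_n\setminus\Lambda_n$. We claim that eventually, for all $S\in\mathscr S_n$ and all far $T$,

$$Q_{S,T}(F_n)\le3e^{m(I-2\kappa)}. \tag{5.2}$$

The part of $F_n$ covered by (4.3) contributes at most $e^{-m}$. On the rest, $t<t_0$ and $\|h_S-f\|\le\varepsilon'$. If $t$ is not optimal, the rest contributes at most $e^{m(I-3\kappa)}$, by (2.3a) and (ii).

Suppose $t$ is optimal. The quantities $\|h-f\|^2$ and $\|h-h_S\|^2$ differ by at most $2\varepsilon'$. So $h\notin\Lambda_n$ and (iii) force

$$\big|\|h-h_S\|^2-\Delta_t(h_S)\big|\ge\varepsilon/3 .$$

Condition on $h_S$, and use both parts of (2.3) together with (i). The contribution is at most $2e^{-3\kappa m}e^{m(I+\kappa)}$. This proves (5.2).

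Now put

$$Y_n=\frac{(V_n/4)^{t^*}}{t^*!}\sum_{S\in\mathscr S_n}w_S\,\varrho_S\,e^{m(I-\kappa)} .$$

By (3.9b) and (3.11), $Y_n\le Z$ eventually. By (4.2) and (5.2), and because $\sum_Tu^T<\infty$, there is a constant $C$ such that eventually

$$\mathrm E_f\{Z(F_n)\mid\mathscr A_n\}\le C\,V_n^{-t^*}e^{-\kappa m_n}\,Y_n\le e^{-\kappa m_n/2}\,Y_n .$$

Apply (4.4) and (4.1). ∎

*Proof of Theorem (1.7).* A regular $f$ is not finitary. By (3.7), $A_n=[n]$ eventually. Take $m_n=n^c$ as in (3.4b), so $\Pi_n\{m\ge m_n\}\to1$ almost surely. Since $v$ is heavy-tailed, $\log(1/V_n)=O(\log n)$, and (5.1) applies. ∎

*Proof of Theorem (1.6b).* Consider the class of $v$ with $v_j\ge2^{-j-2}$ and $\sum v_j\le1/2$. These satisfy (1.2), and $w_{[k]}\ge\frac12\prod_{j\le k}2^{-j-2}$. So $R_n/n\to0$ uniformly over the class.

Infinitely many $D_j$ are positive. By (3.4a) and a diagonal argument, there are $m_n\to\infty$ with $1\le m_n\le n$ such that

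$$\mathrm E_f\Pi_n\{2^{|S(h)\cap[n]|}<m_n\}\to0$$

uniformly over the class. We may now choose $v$ to suit $m_n$.

For $r\ge1$, choose a positive integer $K_r$ which is at least $2\cdot8^n$ for each of the finitely many $n$ with $m_n<2^{r+4}$. Let

$$v_j=2^{-j-2}+\sum_{r:\ K_r\ge j}2^{-r-2}/K_r .$$

This sequence is decreasing and has sum $1/2$. So it belongs to the class, and $v_j\le1/j$. If $2^{r+3}\le m_n<2^{r+4}$, then

$$V_n\ge\sum_{j>8^n}v_j\ge2^{-r-3}\ge1/m_n .$$

Thus (5.1) applies, and $\Pi_n(\Lambda_n)\to1$ in probability. Take the $\varepsilon$ of (5.1) to be half the smallest $\Delta_t(f)$ over optimal $t$. Then $\|h-f\|^2>\varepsilon$ on $\Lambda_n$. ∎

## 6. The proof of Theorem (1.8)

**Sufficiency.** We may suppose $1/2\le\alpha<1$. Then $\sum_Sw_S^\alpha\le\prod_j(1+v_j^\alpha)<\infty$. By (3.3), it is enough to treat

$$F_n=\{\|h-f\|>\varepsilon,\ 2^{|S(h)|}\le\delta n\}$$

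for a $\delta$ of our choosing.

Fix an integer $r\ge2/\varepsilon$, and round $h$ to $h^\circ=\max(1,\lceil rh\rceil)/(r+1)$. Then

$$|h-h^\circ|\le1/r,\qquad h\le(1+1/r)h^\circ,\qquad1-h\le(1+1/r)(1-h^\circ).$$

So $L(h)\le e^{n/r}L(h^\circ)$. For each $S$, the functions in $F_n$ with $S(h)=S$ have at most $r^{\delta n}$ roundings, all with $\|h^\circ-f\|\ge\varepsilon/2$.

For one observation, the Hellinger affinity between $h^\circ$ and $f$ is at most $1-\|h^\circ-f\|^2/4$. Hölder's inequality, between the exponents $1/2$ and $1$, gives

$$\mathrm E_f[L(h^\circ)/L(f)]^\alpha\le\exp\{-(1-\alpha)n\varepsilon^2/8\}.$$

Since $x\mapsto x^\alpha$ is subadditive,

$$\mathrm E_f[Z(F_n)/L(f)]^\alpha\le\Big(\sum_Sw_S^\alpha\Big)\,r^{\delta n}\,e^{n/r}\exp\{-(1-\alpha)n\varepsilon^2/8\}.$$

Take $r$ large and then $\delta$ small, so the right side decreases exponentially. Then $Z(F_n)/L(f)\le e^{-cn}$ eventually, for some $c>0$. By (3.2a), $Z/L(f)\ge e^{-cn/2}$ eventually. So $\Pi_n(F_n)\to0$ almost surely.

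**Necessity.** Suppose $\sum v_j^\alpha=\infty$ for all $\alpha<1$. We have

$$\sum\{v_j^\alpha:\ 8^{-n-1}<v_j\le8^{-n}\}\le8^{(n+1)(1-\alpha)}V_n .$$

So $V_n$ cannot decrease exponentially, and $\log(1/V_n)=o(n)$ along some sequence of $n$. Along this sequence, choose integers $k(n)\to\infty$ with

$$\log(1/V_n)=o(2^{k(n)}),\qquad2^{k(n)}=o(n).$$

By (1.2), the first two terms in (3.1) are $o(n)$ at $k=k(n)$. These terms do not involve $f$.

As $t$ increases, $\gamma_t$ concentrates near $g$, so for some $t$ it exceeds $B$ somewhere. Hence $\gamma_t>\gamma$ on some interval $[p-a,p+a]\subset(0,1)$. Choose $d_r>0$ with $\sum_{r\ge1}d_r\le a$ and $\sum_{r'>r}d_{r'}=o(d_r^2)$.

Next choose $n_1<n_2<\cdots$ from the sequence, and put $k_r=k(n_r)$. We require that $1\le k_1<k_2<\cdots$, that $n_rd_r^2\to\infty$, and that the first two terms in (3.1) total at most $n_rd_r^2/64$ when $n=n_r$ and $k=k_r$. Define

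$$\chi_r(x)=(-1)^{x_1+\cdots+x_{k_r}},\qquad f=p+\sum_rd_r\chi_r .$$

This $f$ is not finitary, and $I(f)>0$ because its values lie in $[p-a,p+a]$.

Since $\|f-f_{k_r}\|=o(d_r^2)$, we have $R_{n_r}\le n_rd_r^2/32$ for large $r$. Now $\int f\chi_r=d_r$, while $\int h\chi_r=0$ unless $S(h)\supset[k_r]$. By (3.2c), $\Pi_{n_r}\{S(h)\supset[k_r]\}\to1$ in probability.

Apply (5.1) along $n_r$, with $m_{n_r}=2^{k_r}$. It shows that a fixed neighborhood of $f$ has posterior mass tending to 0 in probability along this sequence. ∎
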